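# Minimax Policy Search with Short Roll-outs and Matérn Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search with a kernel model of the discounted value function $V(s,\theta)$ has so far been analyzed with roll-outs that grow until their missing tail is negligible. We ask what is achievable when roll-outs are capped at $M$ steps, so that the tail must be inferred from temporal differences. We answer this for Matérn-$\nu$ value functions, spread-out initial states, and arbitrary stochastic dynamics. Let $d_s$ and $d_\theta$ be the state and parameter dimensions, $\alpha=d_s/(2\nu+d_s+d_\theta)$, and $\beta=d_\theta/(2\nu+d_s+d_\theta)$. Up to a logarithmic factor, the minimax simple regret after $N$ episodes is

$$\left(\frac{1+\gamma^{2M}N^{\alpha}}{N}\right)^{(1-\beta)/2}$$

for all $N$, $M$ and $\nu$. The minimax cumulative regret is $N$ times this quantity, up to logarithmic factors, when $2\nu\ge d_s(d_s+1)$. It can be polynomially larger for rougher kernels. In particular, one-step roll-outs already beat the rate $\sqrt{N\Gamma(N)}$ suggested by the information gain, and the regret exponent stops improving exactly at $M=\frac{\alpha}{2}\log_{1/\gamma}N$.

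## 1. Introduction

Bayesian optimization (BO) is a standard tool for tuning parameterized controllers. It usually reduces each roll-out to one number, the observed return (Wilson et al., 2014). Lederer et al. (2026) propose instead to model the value function jointly in the state and the policy parameters, and to fit it to temporal differences. Their opening example shows the appeal of this idea: it estimates values from trajectories too short to reveal the return.

Their regret analysis does not reach this regime. It requires roll-outs of length at least $2\log_{1/\gamma}N$, at which point the tail of the return is of order $N^{-2}$ and could simply be dropped. They remark that shorter roll-outs will be harmful, but do not say by how much. Since experiments often have a hard time limit, we ask: *what is the best possible regret as a function of the roll-out length?*

**Contributions:** We answer this question when initial states are spread over the state space.

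- **Minimax rates:** We prove upper and lower bounds that match in both $N$ and $M$. A cap on the roll-outs costs as much as multiplying the noise variance of an ordinary BO problem by $1+\gamma^{2M}N^\alpha$. For fixed $M$, the error exponent is the *product* $\frac12(1-\alpha)(1-\beta)$, whereas information gain arguments point to $\frac12(1-\alpha-\beta)$.

- **Randomized elimination:** Our algorithm assumes no regularity of the dynamics, the rewards or the policy map. It obtains the product exponent by randomizing the parameters it evaluates, because $V(\cdot,\theta)$ is smoother for a typical $\theta$ than for the worst one.

- **Separations:** Methods that see only truncated returns need roll-outs longer by a factor of $1+2\nu/d_s$ to reach the optimal exponent. Moreover, unlike in kernel bandits, the minimax simple and average regret can have different exponents.

Section 2 fixes the setting. Section 3 presents the algorithm and the results, which are proved in the appendix. Section 4 discusses earlier work, and Section 5 lists what remains open.

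## 2. Problem Statement

Let $\mathcal S=[0,1]^{d_s}$ and $\Theta=[0,1]^{d_\theta}$. A parameter $\theta$ generates the trajectory

$$s_0\sim\rho,\qquad s_{t+1}\sim p(\cdot\mid s_t,\pi(s_t,\theta)),\qquad r_t=r(s_t,\pi(s_t,\theta)).$$

The transition kernel $p$, the policy map $\pi$ and the bounded reward $r$ are measurable and otherwise arbitrary. For $\gamma\in(0,1)$, define

$$V(s,\theta)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,s_0=s\Big],\qquad J(\theta)=\mathbb E_{s_0\sim\rho}V(s_0,\theta),\qquad g(\theta)=\max_\Theta J-J(\theta).$$

In episode $n=1,\dots,N$, the learner picks $\theta_n$ and observes the states and rewards of a roll-out with at most $M\ge1$ transitions. Its cumulative regret is $R_N=\sum_n g(\theta_n)$. If it recommends a parameter $\hat\theta$ at the end, its simple regret is $g(\hat\theta)$.

The cap $M$ is a hard one. Stopping at a geometric time gives unbiased returns with bounded mean length, but exceeds any cap with positive probability.

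**Assumption 2.1.** We have $\|V\|_k\le B$, where $k$ is a Matérn kernel on $\mathcal S\times\Theta$ with smoothness $\nu>0$ and $k(x,x)=1$.

This is the Matérn case of the value function assumption of Lederer et al. (2026), without their differentiability requirement on the kernel. It implies $|V|\le B$, and the Bellman equation then gives $|r_t|\le2B$.

**Assumption 2.2.** The distribution $\rho$ has a density with values in $[\rho_{\min},\rho_{\max}]\subset(0,\infty)$.

This assumption is not part of their theory, but it describes their experiments with uniformly random initial states. Some coverage is necessary, since otherwise every algorithm pays for the whole tail (Remark 3.8).

Throughout, we write

$$m=\nu+\frac{d_s+d_\theta}{2},\quad \alpha=\frac{d_s}{2m},\quad \beta=\frac{d_\theta}{2m},\quad \varepsilon_{N,M}=\left(\frac{1+\gamma^{2M}N^\alpha}{N}\right)^{\frac{1-\beta}{2}}. \tag{1}$$

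Note that $\alpha+\beta<1$. We take $N\ge2$ and set $\iota=\log(2N/\delta)$ for $\delta\in(0,1)$. Positive constants $c,C$ may depend on $k,d_s,d_\theta,\gamma,B,\rho_{\min},\rho_{\max}$, but never on $N$, $M$ or $\delta$. Minimax statements refer to the worst case over all $(p,r,\pi)$ satisfying the assumptions.

## 3. Policy Search with Capped Roll-outs

Section 3.1 extracts three approximation properties from Assumption 2.1. Section 3.2 uses them to evaluate a single policy, and Section 3.3 builds a search method on this evaluation. Upper and lower bounds follow in Sections 3.4 and 3.5.

### 3.1. Local Polynomial Approximation

The reproducing kernel Hilbert space of $k$ consists of the restrictions of functions in the Sobolev space $H^m(\mathbb R^{d_s+d_\theta})$, with an equivalent norm (Kanagawa et al., 2018). In what follows, *polynomial* always means a polynomial of degree less than $m$.

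We use the Bramble–Hilbert lemma combined with the Sobolev embedding (Dupont & Scott, 1980). If $f\in H^m(\mathbb R^d)$ with $m>d/2$, and $Q$ is a cube of side $\ell$, then

$$\inf_{q\text{ polynomial}}\ \sup_Q|f-q|\le C\ell^{m-d/2}|f|_{m,Q}. \tag{2}$$

Here $|f|_{m,Q}$ is the Sobolev–Slobodeckij seminorm. It satisfies $\sum_Q|f|_{m,Q}^2\le C\|f\|_{H^m}^2$ for disjoint cubes.

Call a number *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. For dyadic $\eta$, let $\mathcal P_\eta$ be the space of piecewise polynomials on the partition of $\mathcal S$ into cubes of side $\eta$. Define

$$\zeta_\eta(\theta)=\min_{q\in\mathcal P_\eta}\|V(\cdot,\theta)-q\|_\infty .$$

**Lemma 3.1.** *The function $J$ has an extension with $\|J\|_{H^m(\mathbb R^{d_\theta})}\le C$. Moreover,*

$$\sup_{\theta\in\Theta}\zeta_\eta(\theta)^2\le C\eta^{2\nu},\qquad \int_\Theta\zeta_\eta(\theta)^2\,d\theta\le C\eta^{2\nu+d_\theta}. \tag{3}$$

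The extra factor $\eta^{d_\theta}$ in the second bound is the gain from evaluating a random parameter.

Polynomials form a finite-dimensional space. We can therefore fix an integer $L$ with the following property in dimensions $d_s$ and $d_\theta$. If a cube $Q$ is cut into $L$ equal parts along each axis, then every polynomial $q$ satisfies

$$|q(x)-q(x')|\le\tfrac{1-\gamma}{2}\sup_Q|q|\quad\text{for all $x,x'$ in the same closed subcube.} \tag{4}$$

### 3.2. Learning the Tail from Temporal Differences

Fix $\theta$ and $\eta$, and collect $n$ roll-outs $(s_t^i,r_t^i)$ of length $M$. Partition $\mathcal S$ into *bins* of side $\eta/L$. Let $\operatorname{avg}_b$ denote the average over the roll-outs that start in bin $b$, with value zero if there are none. We compute

$$\hat v\in\arg\min_{q\in\mathcal P_\eta}\mathcal L(q),\qquad \mathcal L(q)=\max_b\Big|\operatorname{avg}_b\big[q(s_0^i)-\gamma q(s_1^i)-r_0^i\big]\Big|. \tag{5}$$

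This is a linear program. Its solution replaces the missing tail in the estimate

$$\hat y(\theta)=\frac1n\sum_{i=1}^n\Big(\sum_{t=0}^{M-1}\gamma^tr_t^i+\gamma^M\hat v(s_M^i)\Big). \tag{6}$$

The dynamics may send all roll-outs to a single state, so $\hat v$ must be accurate in the supremum norm.

**Proposition 3.2.** *There is a constant $C_1$ with the following property. Let $\epsilon'>0$, $\Delta=\min\{1,\gamma^{-M}\epsilon'\}$, and*

$$n=\big\lceil C_1\iota\,\big((\epsilon')^{-2}+\Delta^{-2}\eta^{-d_s}\big)\big\rceil. \tag{7}$$

*If $n\le N$ and $\zeta_\eta(\theta)\le(1-\gamma)\Delta/36$, then $|\hat y(\theta)-J(\theta)|\le\epsilon'$ with probability at least $1-\delta/(2N^2)$.*

*Remark 3.3.* It matters that (5) averages before taking absolute values. A least-squares fit of individual temporal differences, such as the temporal difference Gaussian process, also penalizes the conditional variance of the next value. It is therefore biased under random transitions (Baird, 1995). We use none of the error bounds of Lederer et al. (2026), and quote their regret bound only as stated.

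### 3.3. Policy Search via Randomized Elimination

Algorithm 1 maintains a shrinking set $\mathcal A_l$ of candidates and fits $J$ by a polynomial on each cell that contains one. It randomizes over a cell only if the whole cell is known to be nearly optimal. In the remaining cells, it evaluates the candidates themselves and pays for a finer state resolution.

Let $\Lambda$ be twice the dimension of the space of polynomials on $\mathbb R^{d_\theta}$. A finite set $D$ is *norming* for a set $E$ if $\sup_E|q|\le\Lambda\max_D|q|$ for all polynomials $q$. Lemma B.1 shows that the norming sets used below exist. The constant $c_*$ is chosen sufficiently small in Lemma B.2.

---

**Algorithm 1** Randomized temporal difference elimination

Set $\mathcal A_{-1}=\mathcal A_0=\Theta$. For phases $l=0,1,\dots$, until $N$ episodes have been used:

1. Set $\epsilon_l=2B\,2^{-l}$, $\epsilon'=\epsilon_l/(100\Lambda)$ and $\Delta=\min\{1,\gamma^{-M}\epsilon'\}$.
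2. Partition $\Theta$ into cells whose side $h$ is the largest dyadic number with $h^{m-d_\theta/2}\le c_*\epsilon_l$.
3. For each cell $Q$ that meets $\mathcal A_l$, repeat the following $\lceil16\iota\rceil$ times.
   - If $Q\subset\mathcal A_{l-1}$ (an *interior cell*), form $D$ by drawing one uniform point from each of the $L^{d_\theta}$ subcubes of $Q$. Take the largest dyadic $\eta$ with $\eta^{2\nu+d_\theta}\le c_*\Delta^2h^{d_\theta}$.
   - Otherwise (a *boundary cell*), choose $D\subset Q\cap\mathcal A_l$ norming for $Q\cap\mathcal A_l$, with $|D|\le\Lambda$. Take the largest dyadic $\eta$ with $\eta^{2\nu}\le c_*\Delta^2$.
   - Compute $\hat y(\theta)$ for every $\theta\in D$ by (5)–(7), and fit a polynomial minimizing $\max_D|q-\hat y|$.
4. On each cell, let $\hat J_l$ be the pointwise median of the fitted polynomials.
5. Set $\mathcal A_{l+1}=\{\theta\in\mathcal A_l:\hat J_l(\theta)\ge\sup_{\mathcal A_l}\hat J_l-0.6\,\epsilon_l\}$.

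---

### 3.4. Regret Bounds

The main difficulty is that boundary cells are more expensive than interior cells. We show that each boundary cell straddles a level set of $J$ with a margin, and that a Sobolev function has few such cells.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, each of the following holds with probability at least $1-\delta$, for all $N\ge2$ and $M\ge1$.*

1. *For every $\nu>0$, a single phase of Algorithm 1 on all of $\Theta$, run at a suitable accuracy, uses at most $N$ episodes and yields $g(\hat\theta)\le C\iota\,\varepsilon_{N,M}$.*
2. *If $2\nu\ge d_s(d_s+1)$, Algorithm 1 satisfies $R_N\le C\iota^2N\varepsilon_{N,M}$.*
3. *For every $\nu>0$, Algorithm 1 satisfies $R_N\le C\iota^2N^{1-1/(2+\tau)}$, where $\tau=\frac{d_s}{\nu}+\frac{d_\theta}{\nu+d_s/2}$.*

The maximum information gain of $k$ is bounded by $\Gamma(N)=\tilde O(N^{\alpha+\beta})$ (Vakili et al., 2021). The resulting rate $\sqrt{N\Gamma(N)}$ corresponds to replacing $\tau$ by the larger number $(d_s+d_\theta)/\nu$. Hence one-step roll-outs improve on that rate polynomially for every $\nu$.

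The condition in part 2 covers the entire range in which the Matérn bound tabulated by Lederer et al. (2026) is sublinear, namely $2\nu>(d_s+d_\theta)(d_s+d_\theta+1)$.

### 3.5. Lower Bounds and the Critical Roll-out Length

Our hard instances place a narrow bump in the value function. Typical roll-outs climb its flank at a speed that leaves their temporal differences unchanged, and reach the top just as time runs out. Only the rare episodes that start on the bump are informative.

**Theorem 3.5.** *Let $\pi(s,\theta)=\theta$ and let $\rho$ satisfy Assumption 2.2. For all $\nu>0$, $N\ge2$, $M\ge1$ and every algorithm, there is a problem satisfying Assumption 2.1 with $\mathbb E\,g(\hat\theta)\ge c\,\varepsilon_{N,M}$, and one with $\mathbb E R_N\ge cN\varepsilon_{N,M}$. This holds even if $\rho$ and $r$ are known.*

Combining this with Theorem 3.4 for $\delta=1/N$ answers our question.

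**Corollary 3.6.** *Let $2\nu\ge d_s(d_s+1)$ and $M=\max\{1,\lceil\kappa\log_{1/\gamma}N\rceil\}$ with $\kappa\ge0$. Up to a factor $C\log^2N$, the minimax expected cumulative regret is $N^{e(\kappa)}$, where*

$$e(\kappa)=\frac{1+\beta}{2}+(1-\beta)\max\Big\{\frac\alpha2-\kappa,\,0\Big\}.$$

Thus $\kappa=\alpha/2$ is necessary and sufficient for the best exponent. Truncated returns alone cannot achieve this.

**Proposition 3.7.** *Let $\rho$ be uniform. Any algorithm that does not know $r$, and observes only $s_0$ and $\sum_{t=0}^M\gamma^tr_t$, has worst-case expected regret at least $c\gamma^MN$.*

Such an algorithm needs $\kappa\ge(1-\beta)/2$ to reach the best exponent, which is $1+2\nu/d_s$ times the critical value. Table 1 summarizes the comparison.

*Table 1.* Roll-out length $\kappa\log_{1/\gamma}N$ and regret $N^e$. The example has $d_s=d_\theta=2$ and $\nu=3$. The first row uses the information gain bound above and does not assume coverage.

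| Method | $\kappa$ | $e$ | Example $(\kappa,e)$ |
|---|---|---|---|
| Lederer et al. (2026), as stated | $2$ | $\frac12+\alpha+\beta$ | $(2,\ 0.90)$ |
| Truncated returns only | $\frac\alpha2$ | $\ge1-\frac\alpha2$ | $(0.1,\ \ge0.90)$ |
| Algorithm 1 with $M=1$ | $0$ | $\frac12(1+\alpha+\beta-\alpha\beta)$ | $(0,\ 0.68)$ |
| Algorithm 1 at the critical length | $\frac\alpha2$ | $\frac12(1+\beta)$ | $(0.1,\ 0.60)$ |

*Remark 3.8.* If $\rho$ vanishes on an open subset of $\mathcal S$, then every algorithm has worst-case expected regret at least $c\gamma^MN$, with $c$ depending on that subset. This follows from the construction for Theorem 3.5 (see Appendix C).

Finally, the smoothness condition in Corollary 3.6 cannot simply be removed.

**Proposition 3.9.** *Let $d_s=8$, $d_\theta=1$, $\nu=3/2$ and $M=1$. The minimax simple regret is $\tilde\Theta(N^{-11/72})$, but the minimax expected cumulative regret is at least $cN^{1-11/74}$.*

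In this example the cheapest information about a near-optimal policy comes from clearly suboptimal neighbors. Simple regret does not charge for playing them, but cumulative regret does.

## 4. Related Work

The closest work is that of Lederer et al. (2026), from which we take the protocol and the joint kernel assumption. It builds on Gaussian process temporal difference learning (Engel et al., 2003) and is related to parameter-based value functions (Faccio et al., 2021). The bias and variance of multi-step targets such as (6) were studied for finite state spaces by Kearns & Singh (2000). Poiani et al. (2023) optimize the allocation of trajectory lengths in Monte Carlo evaluation. We are not aware of an earlier minimax rate for policy search with kernel value functions in terms of the roll-out length.

For kernel bandits, Scarlett et al. (2017) prove lower bounds by hiding a bump in the objective, and Li & Scarlett (2022) match them by phased elimination. Elimination with local polynomials appears in Wang et al. (2018). We borrow these devices. The exponent $(1+\beta)/2$ for long roll-outs is the known bandit exponent for $J\in H^m$, so our contribution is the dependence on $M$. Hu & Simchi-Levi (2026) determine the minimax regret of Sobolev kernel reinforcement learning in the finite-horizon setting, which has no unobserved tail. Maran et al. (2024) obtain optimal sample complexity with a generative model, assuming that the decision process itself is smooth.

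Value realizability and coverage alone do not suffice for efficient offline evaluation in general (Foster et al., 2022; Jia et al., 2024). The stability of (5) rests on the classical principle that interpolation which expands the supremum norm by less than $1/\gamma$ is compatible with Bellman updates (Gordon, 1995; Tsitsiklis & Van Roy, 1996). We obtain such interpolation at high order by oversampling, as in the norming set method of Jetter et al. (1999). A recent preprint (arXiv:2612.24076) also combines simulated segments with gridded continuation values and assumes regularity only of the true value, for the problem of computing the value at one state. Perturbations that grow by $1/\gamma$ per step appear in the lower bound of Amortila et al. (2020). Our count of boundary cells uses the adaptive partitions of Birman & Solomyak (1967).

## 5. Conclusion and Outlook

We determined how the minimax regret of policy search with Matérn value functions depends on a cap on the roll-out length. One transition per episode already gives sublinear regret. Each further step reduces the minimax rate by a factor of about $\gamma^{1-\beta}$, until $\gamma^{2M}N^\alpha$ reaches one.

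Several questions remain open. For $2\nu<d_s(d_s+1)$, we have settled the simple regret but not the cumulative regret, and Proposition 3.9 shows that a different formula is needed in part of this range. Our lower bounds use policies whose action determines the parameter, so particular policy classes may be easier. Finally, our constants grow exponentially with the dimensions, and we have not evaluated the algorithm numerically.

## A. Error Bounds for Policy Evaluation

**Proof of Lemma 3.1.** Extend $V$ so that $\|V\|_{H^m(\mathbb R^{d_s+d_\theta})}\le C$. For a frequency $\omega=(\omega_s,\omega_\theta)$, both $(1+|\omega_s|^2)^m$ and $(1+|\omega_\theta|^2)^m$ are at most $(1+|\omega|^2)^m$. Plancherel's theorem therefore gives

$$\int\|V(s,\cdot)\|_{H^m}^2\,ds\le C,\qquad \int\|V(\cdot,\theta)\|_{H^m}^2\,d\theta\le C. \tag{8}$$

By the Minkowski and Cauchy–Schwarz inequalities,

$$\|J\|_{H^m}\le\int\rho(s)\|V(s,\cdot)\|_{H^m}\,ds\le C\|\rho\|_{L^2}\le C.$$

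For the first bound in (3), let $Q\subset\mathcal S$ be a cube of side $\eta$. Apply (2) in dimension $d_s+d_\theta$ to a cube of side $\eta$ that contains $Q\times\{\theta\}$. Restricting the polynomial to this slice gives an error of at most $C\eta^\nu$.

For the second bound, (2) in dimension $d_s$ gives $\zeta_\eta(\theta)\le C\eta^{m-d_s/2}\|V(\cdot,\theta)\|_{H^m}$. Square, integrate using (8), and note that $2m-d_s=2\nu+d_\theta$. $\square$

**Lemma A.1.** *Let $v=V(\cdot,\theta)$. If every bin contains an initial state, then*

$$\|\hat v-v\|_\infty\le\frac{4\mathcal L(v)+9\zeta_\eta(\theta)}{1-\gamma}.$$

*Proof.* Let $q\in\mathcal P_\eta$. After a change of sign, there is a bin $b$ on which the supremum of $q$ equals $\|q\|_\infty$. By (4), $q\ge\frac{1+\gamma}2\|q\|_\infty$ throughout $b$. Wherever the next states lie, it follows that

$$\max_b\big|\operatorname{avg}_b[q(s_0^i)-\gamma q(s_1^i)]\big|\ge\tfrac{1-\gamma}{2}\|q\|_\infty. \tag{9}$$

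Let $q^*\in\mathcal P_\eta$ attain $\zeta=\zeta_\eta(\theta)$. Then $\mathcal L(\hat v)\le\mathcal L(q^*)\le\mathcal L(v)+2\zeta$. Applying (9) to $\hat v-q^*$ yields

$$\tfrac{1-\gamma}2\|\hat v-q^*\|_\infty\le\mathcal L(\hat v)+\mathcal L(q^*)\le2\mathcal L(v)+4\zeta.$$

The claim follows from $\|q^*-v\|_\infty=\zeta$. $\square$

**Proof of Proposition 3.2.** For large $C_1$ there are at most $n\le N$ bins, and each has probability at least $c\eta^{d_s}$. By a Chernoff bound, every bin contains at least $cC_1\iota\Delta^{-2}$ initial states, except with probability $Ne^{-cC_1\iota}$.

Condition on the initial states. The variables $v(s_0^i)-\gamma v(s_1^i)-r_0^i$ are then independent. By the Bellman equation, they are centered and bounded by $2B$. Hoeffding's inequality gives $\mathcal L(v)\le(1-\gamma)\Delta/16$, except with probability $2Ne^{-cC_1\iota}$. Lemma A.1 now implies $\gamma^M\|\hat v-v\|_\infty\le\gamma^M\Delta/2\le\epsilon'/2$.

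If $\hat v$ is replaced by $v$ in (6), the summands are i.i.d. with mean $J(\theta)$ and are bounded by $3B/(1-\gamma)$. Their average is within $\epsilon'/2$ of $J(\theta)$, except with probability $2e^{-cC_1\iota}$. For large $C_1$, the three failure probabilities sum to at most $\delta/(2N^2)$. $\square$

## B. Regret Bounds for Randomized Elimination

**Lemma B.1.** *Every nonempty $E\subset\Theta$ contains a norming set of at most $\Lambda$ points. Any set with one point in each of the $L^{d_\theta}$ subcubes of a cube $Q$ is norming for $Q$.*

*Proof.* Let $q_1,\dots,q_d$ be a basis of the restrictions of polynomials to $E$, so that $2d\le\Lambda$. Choose $x_1,\dots,x_d\in E$ for which $|\det(q_i(x_j))|$ is at least half its supremum over $E^d$. This supremum is positive and finite. By Cramer's rule, each $x\in E$ admits coefficients $|\lambda_j|\le2$ such that $q(x)=\sum_j\lambda_jq(x_j)$ for all polynomials $q$. This proves the first claim.

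For the second claim, (4) gives $\max_D|q|\ge\frac12\sup_Q|q|$, and $\Lambda\ge2$. $\square$

**Lemma B.2.** *Let $c_*$ be sufficiently small. With probability at least $1-\delta$, every completed phase satisfies $\sup_{\mathcal A_l}|\hat J_l-J|\le\epsilon_l/20$. On this event, every candidate set that is constructed satisfies*

$$\{g\le\epsilon_l\}\subset\mathcal A_l\subset\{g\le1.4\,\epsilon_l\}. \tag{10}$$

*Proof.* Condition on the history before phase $l$. The length of the phase is then determined. If the phase can be completed, it involves at most $N$ cells and at most $N$ evaluations, each with $n\le N$.

Call a repetition *good* if $\zeta_\eta(\theta)\le(1-\gamma)\Delta/36$ for all $\theta\in D$. In a boundary cell, every repetition is good for small $c_*$, by the first bound in (3). In an interior cell, each point is uniform on a set of volume $(h/L)^{d_\theta}$, so the second bound in (3) gives

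$$\mathbb E\sum_{\theta\in D}\zeta_\eta(\theta)^2\le Ch^{-d_\theta}\eta^{2\nu+d_\theta}\le Cc_*\Delta^2.$$

For small $c_*$, Markov's inequality shows that each repetition is good with probability at least $3/4$, independently of the others. By Hoeffding's inequality, more than half of the repetitions in a cell are good, except with probability $e^{-2\iota}$.

Take a union bound over the cells and, using Proposition 3.2, over the evaluations. Except with probability $\delta/N$, every cell has a majority of good repetitions, and all evaluations in good repetitions have error at most $\epsilon'$.

For small $c_*$, Lemma 3.1 and (2) provide a polynomial $q_Q$ within $\epsilon'$ of $J$ on each cell $Q$. In a good repetition, $\max_D|q_Q-\hat y|\le2\epsilon'$, so the fitted polynomial $\hat q$ satisfies $\max_D|\hat q-q_Q|\le4\epsilon'$. Since $D$ is norming,

$$\sup_{Q\cap\mathcal A_l}|\hat q-J|\le(4\Lambda+1)\epsilon'\le\epsilon_l/20.$$

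The median inherits this bound. A union bound over at most $N$ phases proves the first claim.

Since $g\le2B$, the inclusions (10) hold for $l=-1$ and $l=0$, where $\epsilon_{-1}=4B$. Suppose they hold for $l$. Then $\mathcal A_l$ contains a maximizer of $J$, so $\sup_{\mathcal A_l}\hat J_l-\hat J_l(\theta)$ is within $0.1\epsilon_l$ of $g(\theta)$ on $\mathcal A_l$. Step 5 therefore keeps all points with $g\le0.5\epsilon_l$ and removes all points with $g>0.7\epsilon_l$. This is (10) for $l+1$. $\square$

**Lemma B.3.** *On the event of Lemma B.2, phase $l$ has at most $Ch^{1-d_\theta}\epsilon_l^{-1/m}$ boundary cells.*

*Proof.* Write $\epsilon=\epsilon_l$. By (10), each boundary cell contains a point with $g\le1.4\epsilon$ and a point with $g>2\epsilon$.

Starting from $\Theta$, split a dyadic cube into its $2^{d_\theta}$ children whenever no polynomial approximates $g$ on it within $\epsilon/10$. By the choice of $h$, no cube of side $h$ is split. Each leaf of this partition is thus a union of cells.

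By (2), a split cube $Q$ of side $\ell$ has $|J|_{m,Q}^2\ge c\epsilon^2\ell^{d_\theta-2m}$. Hence at most $\min\{\ell^{-d_\theta},C\ell^{2m-d_\theta}\epsilon^{-2}\}$ cubes of side $\ell$ are split. The sides $\ell_i$ of the leaves therefore satisfy

$$\sum_i\ell_i^{d_\theta-1}\le1+C\sum_{\ell\text{ dyadic}}\min\{\ell^{-1},\ell^{2m-1}\epsilon^{-2}\}\le C\epsilon^{-1/m}. \tag{11}$$

The last step sums two geometric series that meet at $\ell=\epsilon^{1/m}$.

Let $q$ approximate $g$ within $\epsilon/10$ on a leaf. Then $q-1.7\epsilon$ changes sign in every boundary cell of that leaf. We use the following result of Wongkew (1993): for a nonzero polynomial of bounded degree and $0<t\le1$, the $t$-neighborhood of its zeros in the unit cube has volume at most $Ct$. After rescaling, it shows that a leaf of side $\ell_i$ contains at most $C(\ell_i/h)^{d_\theta-1}$ boundary cells. Summing with (11) proves the lemma. $\square$

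**Lemma B.4.** *Consider a phase with accuracy $\epsilon\le2B$, and let $X=\epsilon^{-2/(1-\beta)}$. Its full length $T$ satisfies $T\le C\iota^2\epsilon^{-2-\tau}$. Moreover,*

$$T\le C\iota^2\big(X+(\gamma^{2M}X)^{1/(1-\alpha)}\big) \tag{12}$$

*if the phase has no boundary cells, or if $2\nu\ge d_s(d_s+1)$ and the event of Lemma B.2 holds.*

*Proof.* Write $\asymp$ for equality up to constants. We have $X\ge c$, $h^{-2m}\asymp X$, $h^{-d_\theta}\asymp X^\beta$ and $\epsilon^{-2}=X^{1-\beta}$. Define

$$Y=\Delta^{-2}X^\beta\asymp\max\{X^\beta,\gamma^{2M}X\}\le CX,\qquad \mu=1-\alpha-\beta=\nu/m.$$

Each cell requires $O(\iota)$ evaluations. The first term of (7) thus contributes at most $C\iota^2X$ episodes in total. We bound the contribution of the second term separately for the two types of cell.

In interior cells, $\eta^{-d_s}\asymp Y^{\alpha/(1-\alpha)}$. There are $O(X^\beta)$ of them, so they contribute at most $C\iota^2Y^{1/(1-\alpha)}$. Since $\beta<1-\alpha$, this is bounded by the right side of (12).

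In boundary cells, $\eta^{-d_s}\asymp\Delta^{-d_s/\nu}=(YX^{-\beta})^{\alpha/\mu}$. By Lemma B.3, there are $O(X^{\beta-\beta/(2m)})$ of them. Their contribution, divided by $\iota^2Y^{1/(1-\alpha)}$, is at most

$$CX^{-\frac{\beta}{2m}-\frac{\alpha\beta}{\mu}}\,Y^{\frac{\alpha\beta}{\mu(1-\alpha)}}\le CX^{\beta\left(\frac{\alpha^2}{\mu(1-\alpha)}-\frac1{2m}\right)}=CX^{\beta\left(\frac{d_s^2}{2\nu(2\nu+d_\theta)}-\frac1{2m}\right)}.$$

If $2\nu\ge d_s^2+d_s$, then

$$2\nu(2\nu+d_\theta)\ge d_s^2(2\nu+d_\theta)+d_s^3=2m\,d_s^2.$$

The last exponent is then nonpositive, which proves (12).

For the unconditional bound, note that $\frac1{1-\alpha}\le\frac{1-\beta}{\mu}$. Hence $\eta^{-d_s}\le CX^{\alpha(1-\beta)/\mu}=C\epsilon^{-d_s/\nu}$ in both types of cell. Since $\Delta\ge c\epsilon$, we obtain $T\le C\iota^2h^{-d_\theta}\epsilon^{-2-d_s/\nu}\le C\iota^2\epsilon^{-2-\tau}$. $\square$

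**Proof of Theorem 3.4.** Write $\varepsilon=\varepsilon_{N,M}$. At $\epsilon=\varepsilon$ we have $X=N/(1+\gamma^{2M}N^\alpha)$, so both terms in the parentheses of (12) are at most $N$. Both decrease at least as fast as $\epsilon^{-2}$ when $\epsilon$ grows. Whenever (12) applies, it follows that

$$T\le C\iota^2N(\varepsilon/\epsilon)^2\qquad\text{for }\epsilon\ge\varepsilon. \tag{13}$$

*Part 1.* Take $\epsilon=C'\iota\varepsilon$ with $C'$ large. If $\epsilon>2B$, any recommendation suffices. Otherwise, run one phase at accuracy $\epsilon$ with both candidate sets equal to $\Theta$. There are no boundary cells, so $T\le N$ by (13). The first part of the proof of Lemma B.2 gives $\sup_\Theta|\hat J-J|\le\epsilon/20$. Any $\epsilon/2$-maximizer of $\hat J$ then has $g\le\epsilon$.

*Part 2.* Every parameter played in phase $l$ belongs to $\mathcal A_{l-1}$, so it has $g\le2.8\epsilon_l$ by (10). This includes the final, possibly incomplete phase. Separating the phases with $\epsilon_l<\varepsilon$ from the others gives

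$$R_N\le2.8N\varepsilon+C\iota^2N\varepsilon^2\sum_{l:\,\epsilon_l\ge\varepsilon}\epsilon_l^{-1}\le C\iota^2N\varepsilon.$$

*Part 3.* The bound $T\le C\iota^2\epsilon^{-2-\tau}$ implies (13) with $\varepsilon$ replaced by $N^{-1/(2+\tau)}$. The argument of part 2 then applies unchanged. $\square$

## C. Lower Bounds

Let $\pi(s,\theta)=\theta$. Denote the first coordinate of $s$ by $s^{(1)}$, and let $e_0=(0,\dots,0)$ and $e_1=(1,\dots,1)$ be two corners of $\mathcal S$. Fix a smooth function $g_0$ on $\Theta$ and set

$$V_0(s,\theta)=c_1\big(s^{(1)}-g_0(\theta)\big),$$

where $c_1>0$ is small enough that $\|V_0\|_k\le B/2$.

A *base problem* is specified by a measurable set $G\subset\mathcal S\times\Theta$ and a measurable map $F$ from its complement to $\mathcal S$. Outside $G$, the next state is $F(s,\theta)$. On $G$, it is $e_0$ or $e_1$ with equal probability, and we call such a transition a *coin flip*. With $P_0$ denoting this transition operator, the reward is $r=V_0-\gamma P_0V_0$.

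Call a function $u$ *admissible* if $\|u\|_k\le\min\{B/2,\gamma c_1/8\}$, if $u(e_0,\cdot)=u(e_1,\cdot)$, and if

$$u(s,\theta)=\gamma\,u(F(s,\theta),\theta)\qquad\text{for }(s,\theta)\notin G. \tag{14}$$

**Lemma C.1.** *For each admissible $u$, there is a problem with reward $r$ and value function $V_0+u$. Let $\mathbb P_u$ be the law of its interaction with a fixed algorithm. For admissible $u$ and $u'$,*

$$\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_{u'})\le C\|u-u'\|_\infty^2\;\mathbb E_uZ,$$

*where $Z$ counts the coin flips observed in episodes with $u(\cdot,\theta_n)\ne u'(\cdot,\theta_n)$.*

*Proof.* On $G$, change the probability of $e_1$ to $\frac12+b_u$, where

$$b_u(s,\theta)=\frac{u(s,\theta)-\gamma u(e_0,\theta)}{\gamma c_1}\in\big[-\tfrac14,\tfrac14\big].$$

Call the new transition operator $P_u$. On $G$, we have

$$r+\gamma P_u(V_0+u)=V_0+\gamma c_1b_u+\gamma u(e_0,\cdot)=V_0+u.$$

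Outside $G$, the same Bellman equation follows from (14). Its bounded solution is unique, so $V_0+u$ is the value function.

Two such problems differ only in their coin flips. A flip has divergence at most $C(b_u-b_{u'})^2\le C\|u-u'\|_\infty^2$, and zero divergence if $u(\cdot,\theta_n)=u'(\cdot,\theta_n)$. The chain rule gives the claim. $\square$

In each dimension, fix a smooth $\psi$ with values in $[0,1]$ that equals one for $\|x\|_\infty\le1/64$ and vanishes for $\|x\|_\infty\ge1/32$. Let $\bar s$ be the center of $\mathcal S$, and define

$$\chi_\eta(s)=\psi\big((s-\bar s)/\eta\big),\qquad U_\eta=\{s:\|s-\bar s\|_\infty<\eta/32\}.$$

Rescaling Fourier transforms shows that, for $0<\eta\le h\le1$ and a fixed smooth function $f$ of $s$,

$$\|f\,\psi(\cdot/h)\|_k^2\le Ch^{d_\theta-2m},\qquad \|\chi_\eta\,\psi(\cdot/h)\|_k^2\le C\eta^{d_s-2m}h^{d_\theta}. \tag{15}$$

Here $\psi(\cdot/h)$ is a function of $\theta$, and the same bounds hold for its translates.

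**Proof of Theorem 3.5.** Take $g_0=0$. Given $h\le1$, choose $K\ge8h^{-d_\theta}$ translates $\psi_j$ of $\psi(\cdot/h)$ that vanish outside disjoint open cubes $Q_j\subset\Theta$. Set

$$\epsilon=c_0h^{m-d_\theta/2},\qquad u_j(s,\theta)=\epsilon f(s)\psi_j(\theta),$$

where $c_0$ is a small constant. We specify $h$, $f$ and the base problem in two cases. In each case, $z$ denotes a bound on the expected number of coin flips per episode.

*Case 1: $\gamma^{2M}N^\alpha\le1$.* Take $h=N^{-1/(2m)}$ and $f(s)=s^{(1)}(1-s^{(1)})$. Let $e_0$ and $e_1$ be absorbing, and let every other state flip a coin. Since $f$ vanishes at both corners, (14) holds. By (15), $\|u_j\|_k\le Cc_0$. A roll-out of any length contains at most one flip, so we may take $z=1$. Then

$$\|u_j\|_\infty^2\,z\,Nh^{d_\theta}\le Cc_0^2. \tag{16}$$

*Case 2: $\gamma^{2M}N^\alpha>1$.* Take

$$\eta=N^{-1/(2m)},\qquad h=(\gamma^{2M}N^{\alpha-1})^{1/(2m)}\in[\eta,1],\qquad f=1+(\gamma^{-M}-1)\chi_\eta.$$

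By continuity, there are points $x_1,\dots,x_M\in U_\eta$ with $f(x_t)=\gamma^{-t}$. Send every state outside $U_\eta$ to $x_1$, and send $x_t$ to $x_{t+1}$ for $t<M$. All remaining states flip a coin. Then (14) holds, and $f(e_0)=f(e_1)=1$. Our choices give

$$\epsilon^2\gamma^{-2M}\,\eta^{d_s}Nh^{d_\theta}=c_0^2. \tag{17}$$

Since $\eta^{-2m}=N$, equations (15) and (17) imply $\|u_j\|_k\le Cc_0$.

A roll-out that starts outside $U_\eta$ visits $x_1,\dots,x_M$ and ends before any flip. A roll-out that starts in $U_\eta$ almost surely flips at once, lands in a corner, and has too few steps left to flip again. We may thus take $z=\rho(U_\eta)\le C\eta^{d_s}$. As $\|u_j\|_\infty=\epsilon\gamma^{-M}$, equation (17) gives (16) again.

*Conclusion.* In both cases, the $u_j$ are admissible for small $c_0$, and $\epsilon\ge c_0\,\varepsilon_{N,M}/2$. Let $N_j$ count the episodes with $\theta_n\in Q_j$. Since

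$$\sum_j\Big(\frac{\mathbb E_0N_j}{N}+\mathbb P_0(\hat\theta\in Q_j)\Big)\le2,$$

there is a $j$ for which both terms are at most $2/K\le h^{d_\theta}/4$. Lemma C.1 and (16) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_{u_j})\le Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$. Hence $\mathbb P_{u_j}(\hat\theta\notin Q_j)\ge1/2$.

In problem $u_j$, every parameter outside $Q_j$ has gap $\epsilon\,\mathbb E_\rho f\ge c\epsilon$. This proves the bound on simple regret. The bound on cumulative regret follows by recommending one of $\theta_1,\dots,\theta_N$ uniformly at random. $\square$

For Remark 3.8, use the construction of Case 2 with $h=1$, a constant $\eta$, and $\epsilon=c_0\gamma^M$. Center the bump so that $U_\eta$ lies in the interior of $\mathcal S$ and $\rho(U_\eta)=0$. No coin flip is ever observed, so the concluding argument applies with zero divergence.

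**Proof of Proposition 3.7.** Let $w(\theta)=c\,(\theta^{(1)}-\frac12)$ and

$$V_\pm(s,\theta)=w(\theta)\big[(1-\gamma^{M+1})(2s^{(1)}-1)\pm\gamma^{M+1}\big].$$

For small $c$, both functions satisfy Assumption 2.1. In problem $+$, every state moves to $e_+=e_1$. In problem $-$, every state moves to $e_-=e_0$. Define the rewards as $V_\pm(s,\theta)-\gamma V_\pm(e_\pm,\theta)$, so that $V_\pm$ are the value functions.

Since $V_\pm(e_\pm,\theta)=\pm w(\theta)$, the truncated return telescopes to

$$w(\theta)(1-\gamma^{M+1})(2s_0^{(1)}-1)$$

in both problems. The algorithm therefore behaves identically in them. However, $J_\pm=\pm\gamma^{M+1}w$, so the two gaps of any parameter sum to $c\gamma^{M+1}$. One of the two problems has expected regret at least $c\gamma^{M+1}N/2$. $\square$

**Proof of Proposition 3.9.** Here $m=6$, $\alpha=2/3$ and $\beta=1/12$. The rate for simple regret follows from Theorems 3.4 and 3.5.

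For cumulative regret, take $g_0(\theta)=\theta(1-\theta)$, so that the base problem is optimal at $\theta=0$ and $\theta=1$. Set

$$h=N^{-1/37},\qquad\epsilon=c_0h^{11/2},\qquad\eta_1=h^3,\qquad\eta_2=h^{13/4},$$

and define

$$u=\epsilon\,\psi(\theta/h)\big[1+(\gamma^{-1}-1)\chi_{\eta_1}(s)\big]+\epsilon\,(\gamma^{-2}-\gamma^{-1})\,\psi(\theta/h^2)\,\chi_{\eta_2}(s).$$

By (15),

$$\|u\|_k^2\le C\epsilon^2\big(h^{-11}+\eta_1^{-4}h+\eta_2^{-4}h^2\big)\le Cc_0^2.$$

Let $G$ consist of the pairs with $s\in U_{\eta_2}$ and $\theta\le h^2/64$, together with the pairs with $s\in U_{\eta_1}$ and $\theta>h^2/64$. Outside $G$ there are two possibilities.

- If $\theta\le h^2/64$, then $u(s,\theta)\le\epsilon/\gamma$ and $u(\bar s,\theta)=\epsilon/\gamma^2$.
- If $\theta>h^2/64$, then $u(s,\theta)=\epsilon\psi(\theta/h)$ and $u(\bar s,\theta)\ge\epsilon\psi(\theta/h)/\gamma$.

In both cases, $u(s,\theta)\le u(s,\theta)/\gamma\le u(\bar s,\theta)$. Let $F(s,\theta)$ be the first point on the segment from $s$ to $\bar s$ at which $u(\cdot,\theta)$ equals $u(s,\theta)/\gamma$. Then $u$ and $-u$ are admissible for small $c_0$.

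For small $c_0$, the gaps in the two problems are as follows. In problem $u$, every $\theta>1/2$ has gap at least $\epsilon$. In problem $-u$, every $\theta\le1/2$ has gap at least $\epsilon$, and every $\theta\in(h^2/64,1/2]$ has gap at least $ch^2$. Let $N'$ count the episodes with $\theta_n$ in this last interval.

Suppose that $\mathbb E_{-u}R_N\le N\epsilon/4$. Then $\mathbb E_{-u}N'\le CN\epsilon h^{-2}\le Ch^{-35}$. Since $u$ vanishes for $\theta>1/2$, Lemma C.1 gives

$$\mathrm{KL}(\mathbb P_{-u}\|\mathbb P_u)\le C\epsilon^2\big(N\eta_2^8+\eta_1^8\,\mathbb E_{-u}N'\big)\le Cc_0^2h^{11}\big(h^{-11}+h^{-11}\big)\le Cc_0^2.$$

For small $c_0$, the total variation distance is at most $1/4$. The expected fraction of episodes with $\theta_n\le1/2$ is at most $1/4$ in problem $-u$, and hence at most $1/2$ in problem $u$. It follows that $\mathbb E_uR_N\ge N\epsilon/2$.

One of the two problems therefore has expected regret at least $N\epsilon/4=cN^{1-11/74}$. $\square$
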